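# Best Degree Bounds without Completion Rules: Fuzzy $\mathcal{ALC}(\mathbf D)$ with Acyclic TBoxes and bMIP-Representable Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Straccia's result that, in fuzzy $\mathcal{ALC}(\mathbf D)$ with acyclic TBoxes, the best degree to which a concept assertion or a subsumption is entailed can be computed by a single bounded mixed integer program (bMIP). The assumptions are his: the connectives are dual to each other, and connectives, modifiers and domain predicates are bMIP-representable. The proof has two steps: (*i*) on a fixed finite domain, the semantics is itself a bMIP; and (*ii*) every interpretation is approximated, at the named individuals, by parts of it of a fixed finite size. Our program replaces the tableau completion of the original formulation, which does not always exist. We need neither finitely many truth degrees nor a theorem on witnessed models.

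## 1 INTRODUCTION

Fuzzy *Description Logics* (DLs) describe vague notions by letting an object belong to a concept to some degree. Straccia's fuzzy $\mathcal{ALC}(\mathbf D)$ [11] ties these degrees to data, through predicates such as `Young` on ages, and reshapes them through modifiers such as `very`. Its basic reasoning task is the *Best Degree Bound* (BDB) problem: find the greatest degree to which a knowledge base entails a given statement.

The main result of [11] (Propositions 1 and 2, stated there without proof) solves this problem for acyclic TBoxes, dual connectives and bMIP-representable operations. The best degree is the least $x$ for which the knowledge base is consistent with "the statement has degree at most $x$", and this $x$ is found by solving one bMIP.

Results of this kind are usually proved by generating names for the witnesses of existential restrictions, either in a tableau or in Hájek's reduction to propositional logic [7]. With functional roles and equalities, these names have to be merged. Moreover, a supremum need not have a witness, so one must restrict the models or use a theorem on witnessed models.

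We argue on interpretations instead. We select approximate witnesses inside a given interpretation and discard the rest. This has three advantages: (*i*) there is no calculus whose termination, soundness and completeness must be proved; (*ii*) nothing is merged, since deleting edges preserves functionality and equality; and (*iii*) approximate witnesses suffice, since the solution set of a bMIP is closed.

Our statement differs from the original in one respect. In [11] the program is read off a *completion* under certain tableau rules, whereas we write a program down directly. The original wording cannot be kept, because on some inputs those rules produce no completion (Appendix B). We cover the same knowledge bases and queries, and we drop the assumption of [11] that there are finitely many truth degrees.

Section 2 recalls the logic and Section 3 contains the proof. Section 4 compares it with earlier arguments, and Section 5 concludes.

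## 2 FUZZY $\mathcal{ALC}(\mathbf D)$

**Syntax.** There are concept names $A,B$, abstract roles $R$, concrete roles $T$, individuals $a,b$, modifiers $m$ and unary domain predicates $d$. Some roles of either kind are *features*. Concepts are given by

$$
\begin{aligned}
C&\longrightarrow \top\mid\bot\mid A\mid C_1\sqcap C_2\mid C_1\sqcup C_2\mid\neg C\mid m(C)\mid\forall R.C\mid\exists R.C\mid\forall T.D\mid\exists T.D,\\
D&\longrightarrow d\mid\neg d .
\end{aligned}
$$

A *knowledge base* $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ has two finite parts. The *TBox* $\mathcal T$ contains axioms $A\sqsubseteq C$ and $A=C$. It is *acyclic*: no name is the left side of two axioms, and no name depends on itself. The *ABox* $\mathcal A$ contains axioms $\langle a{:}C,n\rangle$, $\langle(a,b){:}R,n\rangle$, $a\approx b$ and $a\not\approx b$, with rational $n\in[0,1]$.

**Semantics.** The set $V$ of truth degrees is either $[0,1]$ or a finite set of rationals in $[0,1]$ containing $0$ and $1$. On $V$ we fix a t-norm $\otimes$, a t-conorm $\oplus$, a negation $\ominus$, an implication $\Rightarrow$, and a function $f_m:V\to V$ for each modifier. We also fix a non-empty set $\Delta_{\mathbf D}$ of numbers and a function $d:\Delta_{\mathbf D}\to V$ for each predicate. As in [11], we assume duality:

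$$x\oplus y=\ominus(\ominus x\otimes\ominus y),\qquad x\Rightarrow y=\ominus x\oplus y. \tag{D}$$

Both Zadeh and Łukasiewicz logic satisfy (D).

An *interpretation* $\mathcal I$ has a non-empty domain $\Delta^{\mathcal I}$ disjoint from $\Delta_{\mathbf D}$. It maps individuals to elements of $\Delta^{\mathcal I}$, not necessarily distinct. It maps concept names, abstract roles and concrete roles to $V$-valued functions on $\Delta^{\mathcal I}$, $\Delta^{\mathcal I}\times\Delta^{\mathcal I}$ and $\Delta^{\mathcal I}\times\Delta_{\mathbf D}$, respectively. For a feature $r$, each $u$ has at most one $w$ with $r^{\mathcal I}(u,w)>0$.

The constructors $\top,\bot,\sqcap,\sqcup,\neg,m$ are evaluated pointwise by $1,0,\otimes,\oplus,\ominus,f_m$, and

$$(\exists R.C)^{\mathcal I}(u)=\sup_w R^{\mathcal I}(u,w)\otimes C^{\mathcal I}(w),\qquad(\forall R.C)^{\mathcal I}(u)=\inf_w R^{\mathcal I}(u,w)\Rightarrow C^{\mathcal I}(w).$$

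The clauses for concrete roles are the same, with $w$ ranging over $\Delta_{\mathbf D}$. We use real numbers and total functions. Appendix A shows that the rational numbers and partial functions of [11] are covered as well.

The axioms $A\sqsubseteq C$ and $A=C$ require $A^{\mathcal I}\le C^{\mathcal I}$ and $A^{\mathcal I}=C^{\mathcal I}$ everywhere. The four kinds of ABox axiom require $C^{\mathcal I}(a^{\mathcal I})\ge n$, $R^{\mathcal I}(a^{\mathcal I},b^{\mathcal I})\ge n$, $a^{\mathcal I}=b^{\mathcal I}$ and $a^{\mathcal I}\ne b^{\mathcal I}$. A *model* of $\mathcal K$ meets all its requirements.

A *query* $\alpha$ is either $a{:}C$, with degree $C^{\mathcal I}(a^{\mathcal I})$, or $A\sqsubseteq B$, with degree $\inf_u A^{\mathcal I}(u)\Rightarrow B^{\mathcal I}(u)$. The BDB problem asks for $glb(\mathcal K,\alpha)$, the infimum of this degree over all models of $\mathcal K$, where $\inf\emptyset=1$.

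## 3 REASONING WITHOUT COMPLETION RULES

**Mixed integer programming.** A *bMIP* is a finite system of non-strict linear inequalities with rational coefficients. Each variable ranges over $\{0,1\}$ or over a closed interval with rational endpoints. A set is *representable* if it is a projection of the solution set of a bMIP. We use two standard facts [6, 9].

First, the solution set is a finite union of rational polytopes, one for each choice of the 0-1 variables. Hence representable sets are compact. Also, solvability is decidable, and the minimum of a variable over a solvable bMIP is attained, rational and computable.

Second, a bMIP can express a finite disjunction of systems of inequalities. Take new 0-1 variables with $\sum_i y_i\ge1$, and replace each $\ell\ge0$ in the $i$-th system by $\ell\ge-M(1-y_i)$, where $M$ bounds $|\ell|$. In particular, $V$ and the graph of $\min$ on $V$ are representable.

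Our second assumption is the following.

> **(R)** The set $\Delta_{\mathbf D}$ and the graphs of $\otimes$, $\ominus$, the modifiers and the predicates are representable, by given bMIPs.

In [11] the regions above and below each graph are required to be representable. This gives (R), since the graph is their intersection and $\Delta_{\mathbf D}$ is a projection of the graph of a predicate. A function with compact graph is uniformly continuous, so *all these functions are uniformly continuous*. Modifiers need not be monotone.

**The BDB problem.** We begin with four simplifications.

*Connectives.* Putting $y=0$ in (D) gives $\ominus\ominus x=x$. So $\ominus$ is an order-reversing bijection, and $x\Rightarrow y=\ominus(x\otimes\ominus y)$. We may therefore rewrite $C_1\sqcup C_2$ as $\neg(\neg C_1\sqcap\neg C_2)$ and, for both kinds of role, $\forall R.C$ as $\neg\exists R.\neg C$.

*The query.* For $\alpha=a{:}C$, put $Q=C$ and $\alpha'=a{:}\neg C$. For $\alpha=A\sqsubseteq B$, take a new individual $a$, and put $Q=\neg(A\sqcap\neg B)$ and $\alpha'=a{:}A\sqcap\neg B$. Following [11], let

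$$S(x)=\mathcal T\cup\mathcal A\cup\{\langle\alpha',\ominus x\rangle\}\qquad(x\in V).$$

The last axiom says that $Q^{\mathcal I}(a^{\mathcal I})\le x$. A new individual may denote any element, so in both cases

$$glb(\mathcal K,\alpha)=\inf\{x\in V: S(x)\text{ is satisfiable}\}.\tag{1}$$

*The TBox.* Replace each axiom $A\sqsubseteq C$ by $A=\min(C,A^*)$, with $A^*$ new. The new axiom implies the old one, and a model of the old one satisfies the new one on setting $A^*=A$. By acyclicity, every interpretation of the undefined names now extends uniquely to a model of the TBox. So we treat defined names as abbreviations and drop the TBox.

*Concrete objects.* A *structure* is like an interpretation, except that concrete roles also relate elements of $\Delta^{\mathcal I}$, and every element $w$ carries a number $v(w)\in\Delta_{\mathbf D}$. A predicate is then a concept, with $d^{\mathcal I}(w)=d(v(w))$.

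An interpretation gives a structure on $\Delta^{\mathcal I}\cup\Delta_{\mathbf D}$: let $v$ be the identity on $\Delta_{\mathbf D}$ and arbitrary elsewhere, and let all missing degrees be $0$. Conversely, a structure gives an interpretation in which $T$ has degree $\sup\{T^{\mathcal I}(u,w):v(w)=o\}$ at $(u,o)$, where $\sup\emptyset=0$. Both passages keep features functional. They also preserve the values of $\mathcal{ALC}(\mathbf D)$ concepts on $\Delta^{\mathcal I}$. For the first this follows from $0\otimes z=0$. For the second it holds because $\otimes$, being monotone and continuous, commutes with suprema.

We may thus work with structures, without a TBox, and with concepts of the forms

$$A,\qquad d,\qquad f(C_1,\dots,C_l),\qquad\exists R.C,$$

where $R$ is now any role and $f$ is one of $0,1,\otimes,\ominus,\min,f_m$.

**The satisfiability problem.** Let $\mathcal C$ consist of $Q$, the concepts in $\mathcal A$, and all their subconcepts. Write $\mathrm{dp}(C)$ for the nesting depth of $\exists$ in $C$. Let $h$ be the greatest depth in $\mathcal C$, let $q$ be the number of concepts $\exists R.C$ in $\mathcal C$, and let $k\ge1$ be the number of individuals in $S(x)$. Put

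$$N=k(q+1)^h .$$

The *profile* of a structure $\mathcal I$ is the finite vector $p$ with entries

$$p_{b:C}=C^{\mathcal I}(b^{\mathcal I}),\qquad p_{(b,c):R}=R^{\mathcal I}(b^{\mathcal I},c^{\mathcal I}),\qquad p_{b\approx c}=[\,b^{\mathcal I}=c^{\mathcal I}\,].$$

Here $C\in\mathcal C$, the individuals $b,c$ and the role $R$ occur in $S(x)$, and $[\cdot]$ is $1$ for true and $0$ for false. Whether $\mathcal I$ satisfies $S(x)$ depends only on its profile. Let $\Pi$ be the set of profiles of structures with at most $N$ elements.

**Proposition 1** *Under (R), one can compute a bMIP that represents $\Pi$. In particular, $\Pi$ is closed.*

*Proof.* Adding isolated elements does not change a profile, so we may take the domain to be $\{1,\dots,N\}$. For $u,w$ in this domain, take variables $v_u\in\Delta_{\mathbf D}$ and $z_{C,u},\,z_{R,u,w},\,t_{E,u,w}\in V$. For the concepts in $\mathcal C$, impose the following conditions.

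1. For all $u$: $z_{d,u}=d(v_u)$ and $z_{f(C_1,\dots,C_l),u}=f(z_{C_1,u},\dots,z_{C_l,u})$.
2. For $E=\exists R.C$ and all $u$: $t_{E,u,w}=z_{R,u,w}\otimes z_{C,w}$ and $z_{E,u}\ge t_{E,u,w}$ for every $w$, and $z_{E,u}\le t_{E,u,w}$ for some $w$.
3. For each feature $r$ and all $u$: for some $w$, we have $z_{r,u,w'}=0$ for all $w'\ne w$.
4. For some map $\iota$ from the individuals to $\{1,\dots,N\}$, the entries of $p$ are $p_{b:C}=z_{C,\iota b}$, $\;p_{(b,c):R}=z_{R,\iota b,\iota c}$ and $p_{b\approx c}=[\iota b=\iota c]$.

Each condition consists of memberships in representable sets and finite disjunctions of linear systems, so together they form a bMIP. Condition 3 says that the numbers $v_u$, $z_{A,u}$, $z_{R,u,w}$ describe a structure. Conditions 1 and 2 are the recursive definition of $z_{C,u}$ as the value of $C$ at $u$. Condition 4 says that $p$ is the profile for some placement of the individuals. ∎

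**Proposition 2** *Under (R), the profile of every structure belongs to $\Pi$.*

*Proof.* Let $\mathcal I$ be a structure, let $W_0$ be the set of elements denoted by the $k$ individuals, and let $\varepsilon>0$. For every element $u$ and every $\exists R.C\in\mathcal C$, choose $w$ with

$$R^{\mathcal I}(u,w)\otimes C^{\mathcal I}(w)\ \ge\ (\exists R.C)^{\mathcal I}(u)-\varepsilon.\tag{2}$$

Let $s(u)$ consist of $W_0$ and the at most $q$ elements chosen for $u$. Put $W_{j+1}=W_j\cup\bigcup_{u\in W_j}s(u)$. Then $|W_{j+1}|\le(q+1)|W_j|$, so $|W_h|\le N$.

Let $\mathcal J$ be the restriction of $\mathcal I$ to $W_h$, with every role set to $0$ at $(u,w)$ unless $w\in s(u)$. Features remain functional, and the role and equality entries of the profile are unchanged. For $C\in\mathcal C$, put

$$e(C)=\max\{\,|C^{\mathcal J}(u)-C^{\mathcal I}(u)| : u\in W_{h-\mathrm{dp}(C)}\}.$$

We show by induction on $C$ that $e(C)\to0$ as $\varepsilon\to0$.

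For $A$ and $d$ the error is $0$. For $C=f(C_1,\dots,C_l)$, use $W_{h-\mathrm{dp}(C)}\subseteq W_{h-\mathrm{dp}(C_i)}$ and the uniform continuity of $f$. For $\exists R.C$, let $u\in W_{h-\mathrm{dp}(C)-1}$. Then $s(u)\subseteq W_{h-\mathrm{dp}(C)}$, and

$$(\exists R.C)^{\mathcal J}(u)=\max_{w\in s(u)}R^{\mathcal I}(u,w)\otimes C^{\mathcal J}(w).$$

By (2), the same maximum with $C^{\mathcal I}$ in place of $C^{\mathcal J}$ is within $\varepsilon$ of $(\exists R.C)^{\mathcal I}(u)$. Hence $e(\exists R.C)\le\varepsilon+\omega(e(C))\to0$, where $\omega$ is the modulus of continuity of $\otimes$.

Every $W_j$ contains $W_0$, so the profile of $\mathcal J$ tends to that of $\mathcal I$. The former always lies in $\Pi$, which is closed. ∎

If $V$ is finite, as in [11], one can take $\varepsilon=0$. All errors then vanish and no limit is needed.

We can now prove the main result.

**Proposition 3** *Assume (D) and (R), with $V$ finite or $V=[0,1]$. Let $\mathcal K$ have an acyclic TBox, and let $\alpha$ be $a{:}C$ or $A\sqsubseteq B$. One can compute a bMIP $P$ with a variable $x\in V$ such that $P$ is solvable for exactly those values of $x$ for which $S(x)$ is satisfiable. If $\mathcal K$ has a model, then*

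$$glb(\mathcal K,\alpha)=\min\{x: S(x)\text{ is satisfiable}\}=\min\{x: P\text{ is solvable}\}.$$

*Otherwise $P$ is unsolvable and $glb(\mathcal K,\alpha)=1$. In particular, $glb(\mathcal K,\alpha)$ is rational and is determined in finite time.*

*Proof.* Let $P$ consist of the program for $p\in\Pi$, together with

- $p_\beta\ge n$ for each $\langle\beta,n\rangle\in\mathcal A$;
- $p_{b\approx c}=1$ for each $b\approx c$ in $\mathcal A$, and $p_{b\approx c}=0$ for each $b\not\approx c$ in $\mathcal A$;
- $x\in V$ and $p_{a:Q}\le x$.

By Proposition 2, $\Pi$ is the set of all profiles. The added constraints say that a structure with profile $p$ satisfies $S(x)$. This proves the first claim. The rest follows from (1), because $S(1)$ is satisfiable exactly when $\mathcal K$ is, and a solvable bMIP attains its minimum. ∎

The program has at most exponential size. Indeed, expanding abbreviations does not increase the number of *distinct* subconcepts. So $|\mathcal C|$ is linear in the input, $h\le q\le|\mathcal C|$, and $P$ has size polynomial in the input and in $N^k$.

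## 4 RELATED WORK

Straccia [12] introduced the BDB problem and solved it for $\mathcal{ALC}$ under Zadeh logic. In [11] he added concrete domains and modifiers, and combined a tableau with the integer programming methods of Hähnle [6]. The reduction (1), the use of duality and the expansion of the TBox are taken from [11]. The variant of that expansion with $\min$ appears in [3, Lemma 4.2].

Later calculi treat general t-norms and datatypes [4], Łukasiewicz $\mathcal{ALC}$ [10], arbitrary continuous t-norms [1], and a non-expansive fragment with general TBoxes [5]. A proof along these lines has to show that the rules terminate, that each preserves satisfiability, and that a solved completion yields a model.

The closest argument, and the simplest earlier one we know, is Hájek's [7]. He introduces constants for witnesses and reduces reasoning over *witnessed* models, in which suprema and infima are attained, to a finite propositional theory. His language has no features, modifiers or concrete domains. Bobillo, Bou and Straccia [3, Theorem 4.4] obtain decidability and the finite model property for Łukasiewicz $\mathcal{ALC}$ with acyclic TBoxes. They combine Hájek's reduction with his theorem that satisfiability in first-order Łukasiewicz logic implies satisfiability in a witnessed model [7, 8].

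For plain $\mathcal{ALC}$ over witnessed models, Proposition 2 is a semantic counterpart of Hájek's construction. The savings arise for the full theorem. The last two sentences of the proof of Proposition 2 take the place of the witnessed model theorem, and they apply to all representable operations. Features and equalities require no case in the induction and no identification of names.

The tools themselves are familiar. Selecting a finite submodel depth by depth is standard in modal logic [2, Section 2.3], approximate witnesses are common in continuous logic, and the encoding of disjunctions is classical [9].

## 5 CONCLUSIONS AND OUTLOOK

For acyclic TBoxes, and under (D) and (R), the degrees that interpretations can give to finitely many assertions form a representable set. The BDB problem is the minimization of one coordinate over this set, subject to the ABox.

We make no claim that our program is faster to solve than one produced by a tableau. The argument also does not extend to general TBoxes over $[0,1]$, where the finite model property fails [3]. As in [11], a predicate with a jump, such as $\le_{18}$ on an interval, is not representable. On a finite domain, such as the integer ages up to $150$, it is covered exactly. It would be interesting to find an equally short treatment of jumps on intervals.

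## A ON THE CONVENTIONS OF [11]

**Rational numbers.** In [11] degrees, concrete values and bMIP variables are rational. Read over the reals, the same bMIPs still define functions. To see this, recall that the rational points of a rational polytope are dense in it, and let $G$ be the real set defined by the bMIP for the graph of an operation. The set of triples $(s,z,z')$ with $(s,z),(s,z')\in G$ is representable. Its rational points satisfy $z=z'$, so all its points do. Thus $G$ is the graph of a continuous extension of the operation to the closure of its domain. Identities and monotonicity pass to the extension.

Every rational model is therefore a real model, with concrete roles extended by $0$. Conversely, if $P$ is solvable for a rational $x$, it has a rational solution with that $x$, and this describes a finite rational model. The optimum of $P$ is rational, so Proposition 3 also holds over the rationals.

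**Unbounded domains.** Predicates in [11, Appendix A] are specified on bounded intervals. One may also take $\Delta_{\mathbf D}=\mathbb Q$ or $\mathbb N$, provided that the predicates are constant below and above some interval with endpoints in $\Delta_{\mathbf D}$, endpoints included. Trapezoidal and shoulder functions have this property. In a structure, moving each $v(w)$ outside the interval to the nearest endpoint changes no degree. So (R) is needed only on the interval.

**Partial features.** In [11] a feature is defined at exactly one successor of each element. We read "undefined" as $0$, which gives the same values to all concepts. A difference arises only if $\langle(b,c){:}r,0\rangle$ is understood to force $c$ to be that successor.

For this reading, put $\exists r.\top$ into $\mathcal C$. For all assertions on $(b,c){:}r$ and $(b',c'){:}r$ in $\mathcal A$, not necessarily distinct, add to $P$

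$$p_{b:\exists r.\top}=p_{(b,c):r},\qquad p_{b\approx b'}\le p_{c\approx c'}.$$

The first constraint says that $b$ has no successor of positive degree other than $c$. The second says that the asserted successors of an element coincide. These are exactly the conditions under which the defined successors can be chosen as asserted.

## B ON THE ORIGINAL COMPLETION RULES

This appendix explains why Proposition 3 does not refer to the completions of [11]. It is not used in the proof. Let $r$ be an abstract feature, and consider the satisfiable ABox

$$\langle(a,a){:}r,1\rangle,\qquad\langle a{:}\forall r.\exists r.A,1\rangle .$$

Given any assertion $\langle(a,a){:}r,l\rangle$, the rules of [11] act as follows.

1. Rule **R**$\forall$ adds $\langle a{:}\exists r.A,x'\rangle$, with $x'$ a new variable.
2. Rule **R**$\exists$ then adds $\langle(a,b){:}r,l'\rangle$, with $b$ a new individual. Here $l'$ is $x'$ for Zadeh logic and another new variable for Łukasiewicz logic.
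3. Since $r$ is a feature, fork elimination replaces $b$ by $a$. This leaves $\langle(a,a){:}r,l'\rangle$.

The last assertion has a new label, so it gives a new instance of **R**$\forall$. No clash arises, because neither $\bot$ nor $\not\approx$ occurs. Whatever the order of application, some rule instance is always pending, and no completion is reached.

## References

[1] F. Baader, S. Borgwardt and R. Peñaloza. On the decidability status of fuzzy $\mathcal{ALC}$ with general concept inclusions. *Journal of Philosophical Logic* 44, 2015.

[2] P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[3] F. Bobillo, F. Bou and U. Straccia. On the failure of the finite model property in some fuzzy description logics. *Fuzzy Sets and Systems* 172, 2011. Numbering as in arXiv:1003.1588.

[4] F. Bobillo and U. Straccia. Fuzzy description logics with general t-norms and datatypes. *Fuzzy Sets and Systems* 160, 2009.

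[5] S. Gebhart, L. Schröder and P. Wild. Non-expansive fuzzy ALC. arXiv:2505.09416, 2025.

[6] R. Hähnle. Many-valued logic and mixed integer programming. *Annals of Mathematics and Artificial Intelligence* 12, 1994.

[7] P. Hájek. Making fuzzy description logic more general. *Fuzzy Sets and Systems* 154, 2005.

[8] P. Hájek. On witnessed models in fuzzy logic. *Mathematical Logic Quarterly* 53, 2007.

[9] R. G. Jeroslow. *Logic-Based Decision Support: Mixed Integer Model Formulation*. North-Holland, 1989.

[10] A. Kułacka, D. Pattinson and L. Schröder. Syntactic labelled tableaux for Łukasiewicz fuzzy ALC. In *Proc. IJCAI*, 2013.

[11] U. Straccia. Description logics with fuzzy concrete domains. In *Proc. UAI*, 2005. arXiv:1207.1410.

[12] U. Straccia. Reasoning within fuzzy description logics. *Journal of Artificial Intelligence Research* 14, 2001.
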